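# Which Move Algorithms Are Compatible with an Isotropic Gradient Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**—For ordered labels, the isotropic 3-clique model of Nasihatkon and Hartley has submodular moves only for mirrored update policies. We ask how much of this restriction is caused by isotropy itself. We allow every convex, one-homogeneous discretization of Total Variation on a finite window, with real labels and in any dimension $d\ge2$. We call it isotropic if the cost of a linear ramp does not depend on its direction. We prove that a policy is submodular for some isotropic model if and only if its label intervals have a common direction and overlap uniformly. Thus no isotropic model admits alpha-expansion, but an expansion that overshoots its target by any fixed fraction is admitted by one. In the plane, we construct isotropic 3-clique models in which such moves are graph cuts. One of them is explicit, uses only the 8-connected lattice, and admits one-sided expansions as well as all mirrored moves.

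## I. INTRODUCTION

A move algorithm minimizes a multi-label energy through a sequence of binary problems [2]. A submodular binary problem can be solved in polynomial time [11], and by one graph cut if it is a sum of submodular terms in at most three variables [3]. Nasihatkon and Hartley [1] studied such algorithms for the potential

$$\sqrt{(x_i-x_j)^2+(x_i-x_k)^2},\tag{1}$$

summed over the 3-cliques of an 8-connected lattice. Here $j$ and $k$ are a horizontal and a vertical neighbour of $i$. This model charges a ramp the same amount in every direction. They proved that its submodular update policies are exactly the *mirrored* ones, which roughly reflect labels about a centre. Alpha-expansion is not among them.

There are many isotropic discretizations besides (1), and one could hope that another admits better moves. We therefore fix the policy and ask whether *any* isotropic model makes it submodular. We answer this for all policies in the class of convex, one-homogeneous models with real labels (Theorem 1). For alpha-expansion we also prove the impossibility on the label set $\mathbb Z$, without convexity or homogeneity (Theorem 2). We then give planar models whose moves are graph cuts (Theorem 3).

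Higher-order potentials with submodular expansions and swaps were given in [4], and larger moves for pairwise models in [5]. Models that satisfy the coarea formula are well suited to graph cuts [6]. They can approximate the Euclidean norm through the Cauchy–Crofton formula [8], an idea we use in Section V, but their continuum limits are crystalline [7]. The closest precedent for our negative result is that a positively homogeneous function that is invariant under adding constants and submodular on all of $\mathbb R^n$ satisfies the coarea formula [9], [10]. We reach this conclusion for convex models from one policy, which may have only two active labels. We know of no earlier exactly isotropic model shown to admit the expansion-type moves below.

## II. MOTIVATION

Two variants of alpha-expansion show what is at stake.

### A. One-Sided Expansions

Each node may keep its label $x$ or take $\max(x,\alpha)$. A second move offers $\min(x,\alpha)$. These are the two halves of an expansion. They are generally not mirrored, so (1) excludes them. We will see that a correction to (1), on the same cliques, admits both.

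### B. Overshooting Expansions

Each node may keep $x$ or take

$$\alpha-\lambda(x-\alpha),\qquad 0\le\lambda\le1.\tag{2}$$

For $\lambda=1$ this is a mirror, and for $\lambda=0$ it is alpha-expansion. Somewhere between the two, isotropy could become impossible. We will see that this happens only at $\lambda=0$.

## III. GENERAL MODELS AND GENERAL MOVES

*a) Models:* A *model* is a convex function $F:\mathbb R^S\to[0,\infty)$ on a finite window $S\subset\mathbb Z^d$, $d\ge2$, such that $F(tx+c)=tF(x)$ for $t\ge0$ and constants $c$. On a periodic grid $V=(\mathbb Z/n\mathbb Z)^d$ large enough to contain $S$, it defines the regularizer

$$R(x)=\sum_{i\in V}F\big((x_{i+s})_{s\in S}\big).$$

Unary terms do not affect submodularity and are omitted. The *ramp cost* is $\varphi(p)=F((p\cdot s)_{s\in S})$. The model is *isotropic* if $\varphi(p)$ is a positive multiple of $|p|$. This is the test applied to ordered labels in [1].

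Put $\hat F(x)=\int F(1_{\{x>t\}})\,dt$, and define $\hat R$ in the same way. Subadditivity gives $F\le\hat F$. The *coarea formula* is the identity $F=\hat F$.

The function $\hat F$ is linear wherever the order of the labels is fixed. So if $F=\hat F$ and $S\subset\{0,\dots,k\}^d$, then $\varphi$ is linear on the sector $0\le kp_2\le p_1$ of the first coordinate plane. Comparing the bisector of this sector with its two sides gives

$$\min_{|p|=1}\varphi\le\cos\big(\tfrac12\arctan\tfrac1k\big)\max_{|p|=1}\varphi.\tag{3}$$

In particular, such a model is not isotropic.

*b) Policies:* As in [1], a *policy* is a pair of maps $l^0,l^1$ on the labels, and a node with label $x$ and binary variable $u$ receives $l^u(x)$. We assume *state preservation*, $x\in\{l^0(x),l^1(x)\}$. A label is *active* if $l^0(x)\ne l^1(x)$, and we assume that some label is active. The policy is *submodular for $F$* if $R((l^{u_i}(x_i))_{i\in V})$ is submodular in $u$ for every grid and every $x\in\mathbb R^V$. A policy on a finite label set is extended to $\mathbb R$ by making the other labels inactive.

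Each active label gives an *arrow* from $l^0(x)$ to $l^1(x)$. The arrow points up or down and spans a closed interval.

**Definition 1.** *If all arrows have the same direction, the* overlap *of the policy is*

$$\omega=\inf_{I,J}\frac{|I\cap J|}{\min(|I|,|J|)},$$

*where $I,J$ run over its intervals. Otherwise $\omega=0$. A policy is* $\eta$-nested*, for $0<\eta\le1$, if all arrows have the same direction and any two intervals either are nested or satisfy $|I\cap J|\ge\eta|I\cup J|$.*

An $\eta$-nested policy has $\omega\ge\eta$. The main examples are as follows.

- Alpha-expansion has $\omega=0$, however its arrows are oriented. One-sided expansions are $1$-nested.
- For $\lambda>0$, orient every arrow of (2) upwards. The intervals are $\alpha+[-s,\lambda s]$ and $\alpha+[-\lambda t,t]$ with $s,t>0$. If two are not nested, their intersection has length $\lambda(s+t)$ and their union has length $s+t$. The policy is therefore $\lambda$-nested.
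- A mirrored policy of [1] has arrows of one direction, with integer endpoints and midpoints in $\{\mu,\mu+\frac12,\mu+1\}$ for an integer $\mu$. Two intervals that are not nested have the form $I$ and $I+1$ with $|I|$ even. The policy is therefore $\frac13$-nested.
- A policy with finitely many active labels has $\omega>0$ exactly when all its arrows strictly cross one threshold in the same direction. It is then $\eta$-nested for some $\eta$.

*c) The submodularity test:* For $I=[a,b]$, $J=[a',b']$ and a function $f$ of two variables, put

$$\Delta f=f(a,b')+f(b,a')-f(a,a')-f(b,b').$$

A *section* of $R$ is a function $R(s,t)$ obtained by putting label $s$ on a set $A$, label $t$ on a disjoint set $B$, and fixed labels elsewhere. State preservation lets the other nodes keep any labels. Hence, for two arrows of a submodular policy, every section satisfies

$$\Delta R\ge0\ \text{ (same direction)},\qquad \Delta R\le0\ \text{ (opposite directions)}.\tag{4}$$

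Conversely, (4) for single nodes $A,B$ and all pairs of arrows implies submodularity.

We will use the following elementary *sign rule*. If $f(s,t)=|c_1s+c_2t+c_3|$, then $\Delta f$ is zero or has the sign of $-c_1c_2$. It is nonzero when $c_1c_2\ne0$ and the zero line of $f$ meets the interior of $I\times J$.

## IV. SUBMODULARITY IN ISOTROPIC MODELS

Our main result is the following.

**Theorem 1.** *In any dimension $d\ge2$, the following are equivalent for a state preserving policy on real labels.*

- (i) *It is submodular for some isotropic model.*
- (ii) *It is submodular for some model that violates the coarea formula.*
- (iii) *Its overlap is positive.*

*Proof:* Inequality (3) gives (i)⇒(ii). Proposition 1 below gives (ii)⇒(iii), and Proposition 2 gives (iii)⇒(i). ■

### A. Policies without Overlap

**Proposition 1.** *If a policy with $\omega=0$ is submodular for a model $F$, then $F=\hat F$.*

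*Proof:* Since $F\le\hat F$, it is enough to show that $G=\hat R-R\ge0$ vanishes.

Suppose first that two opposite arrows have $|I\cap J|>0$. For $B=V\setminus A$ we have $\Delta R=(R(1_A)+R(1_B))|I\cap J|$. By (4), $R$ vanishes on binary labelings, so $R=\hat R=0$.

Otherwise we use induction on the number $m$ of distinct labels. By homogeneity, $G=0$ when $m\le2$. Let $m\ge3$ and fix a partition $A_1,\dots,A_m$ of $V$. Consider the cone of labelings with values $v_1\le\dots\le v_m$ on these sets. On this cone $G$ is concave and nonnegative. It therefore suffices to find *one* zero of $G$ with $v_1<\dots<v_m$.

If $I$ and $J$ have disjoint interiors, then $\Delta\hat R=0$, because almost every level set depends on at most one of the two variables. For opposite arrows, (4) then reads

$$G(a,a')+G(b,b')\le G(a,b')+G(b,a'),\tag{5}$$

and for arrows of the same direction the inequality is reversed. As $\omega=0$, one of three cases occurs. In the first two, values that we do not specify are increasing and above $b'$.

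*Case 1: two opposite arrows have $b=a'$.* Take $A=A_2$, $B=A_3$ and $v_1=a$. Both labelings on the right of (5) have fewer than $m$ values. So $G(b,b')=0$, which is the required zero.

*Case 2: two arrows have $b<a'$.* First let $m\ge4$. For opposite arrows, take $A=A_2$, $B=A_4$, $v_1=a$ and $v_3=a'$. The right side of (5) vanishes, so $G(b,b')=0$. For arrows of the same direction, take $A=A_1$, $B=A_4$, $v_2=b$ and $v_3=a'$. Now the left side vanishes, so $G(a,b')=0$.

Let $m=3$. A convex Lipschitz function on $[0,1]$ is an affine function plus a nonnegative mixture of the functions $|t-\tau|$. By homogeneity, on our cone

$$R=\text{linear}+\int_{(0,1)}|v_2-(1-\tau)v_1-\tau v_3|\,d\nu(\tau),\qquad\nu\ge0.$$

Fix $\tau_0\in(0,1)$. For arrows of the same direction, take $A=A_1$, $B=A_3$ and $v_2=(1-\tau_0)b+\tau_0a'$. For opposite arrows, take $A=A_2$, $B=A_3$ and $v_1=(a-\tau_0a')/(1-\tau_0)$.

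In both cases the rectangle $I\times J$ lies in the cone. The zero line for $\tau_0$ enters its interior through a corner, so the zero lines for nearby $\tau$ also meet the interior. By the sign rule, each integrand contributes zero or the sign forbidden by (4), and the contribution is nonzero near $\tau_0$. Thus $\nu$ vanishes near every $\tau_0$. So $R$ is linear on the cone and equals $\hat R$ there.

*Case 3: all arrows have the same direction and any two intervals meet.* Choose pairs $I_n,J_n$ whose overlap ratios tend to zero. After passing to a subsequence, and replacing $R(x)$ by $R(-x)$ if necessary, we may assume that $|I_n|\le|J_n|$ and that $I_n$ starts to the left of $J_n$. Condition (4) is invariant under increasing affine changes of the labels. We may thus take $I_n=[0,1]$ and $J_n=[a_n,b_n]$, with $a_n\le1$, $a_n\to1$ and $b_n\ge\frac32$.

Take $A=A_{m-2}$, $B=A_m$ and $v_{m-1}=1$, and make the remaining values negative and increasing. Only the part $[a_n,1]$ of $J_n$ contributes to $\Delta\hat R$, so $\Delta\hat R\to0$. Hence

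$$G(0,b_n)\le G(0,a_n)+G(1,b_n)+o(1)\to0,$$

because $G(1,b_n)=G(0,1)=0$ by induction. The function $G(0,\cdot)$ is concave and nonnegative on $[1,\infty)$, so it is nondecreasing there. Therefore $G(0,\frac32)=0$. ■

A policy without overlap thus forces the anisotropy (3). For alpha-expansion in the plane this bound is sharp. Take the norm whose unit ball has its vertices at the unit vectors in the directions $\pm(k,j)$ and $\pm(j,k)$, $|j|\le k$. It attains equality in (3). It is also a nonnegative combination of the functions $|p\cdot e|$ over these lattice vectors $e$. So it is the ramp cost of a pairwise metric model, whose expansions are submodular [2].

### B. Policies with Overlap

**Proposition 2.** *For every $d\ge2$ and $\omega>0$ there is an isotropic model, a finite sum of potentials on $d+2$ nodes, for which every policy of overlap at least $\omega$ is submodular.*

The kinks of the terms $|x_i-x_j|$ help submodularity but prevent isotropy. We smooth them only where the clique is close to a ramp. This may destroy submodularity on some cliques, but we show that these are rare enough for the others to compensate.

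*Proof:* Below, $c$ and $C$ denote positive constants that depend only on $d$. The parameter $\theta>0$ is small, and $\epsilon=\theta^3$.

*1) A random clique.* Fix $d+2$ balls in $\mathbb R^d$ such that any $d+1$ points taken from different balls are affinely independent, even if the radii are doubled and the balls are closed. Apply a uniformly random rotation $Q$ to this configuration. Given $Q$, draw independent uniform points $Y_0,\dots,Y_{d+1}$, one from each ball. Round $Y_r$ to the nearest $y_r\in D^{-1}\mathbb Z^d$, where $D\ge1/\theta$ is chosen large below. The clique has nodes $Dy_r$ and labels $x_r$.

Let $N(x)$ be the Euclidean distance from $x\in\mathbb R^{d+2}$ to the constant vectors. Let $\ell(x)=\sum\ell_rx_r$ be a unit linear form that vanishes on affine functions of the $y_r$. Then $|\ell_r|\ge c$.

Let $p^{(r)}(x)$ be the gradient of the affine function that interpolates the labels at the points other than $y_r$. This function misses $x_r$ by $\ell(x)/\ell_r$. We always have $|p^{(r)}|\le CN$. If $|\ell(x)|\le\theta N$, we also have

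$$N\le C|p^{(r)}|,\qquad|x_r-x_{r'}-p^{(r)}\cdot(y_r-y_{r'})|\le C\theta N.\tag{6}$$

*2) The potential.* Fix a smooth even $\zeta:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\zeta(0)=1$. Put $\chi=\zeta(\ell/(\theta N))^2$, with $\chi=0$ on constants. Then

$$|\nabla\chi|\le\frac{C\sqrt\chi}{\theta N},\qquad|\nabla^2\chi|\le\frac C{\theta^2N^2}.$$

Define

$$\Pi=\sum_{r<r'}|x_r-x_{r'}|,\qquad H=\sum_{r<r'}\sqrt{(x_r-x_{r'})^2+\epsilon^2N^2},$$

$$T=\Pi+\chi(H-\Pi)+Z,\qquad Z=K\theta N-\chi\,\psi(p^{(0)}).$$

The constant $K=K(d)\ge1$ is fixed in step 3. The function $\psi$ removes the rounding error and is defined as follows.

By rotation invariance, the expectation of $H+K\theta N$ at $x_r=p\cdot Y_r$ equals $c_0|p|$ for some $c_0>0$. Write its expectation at $x_r=p\cdot y_r$ as $c_0|p|+\psi(p)$. The function $\psi$ is one-homogeneous. As $D\to\infty$, it tends to zero in $C^2$ on compact sets avoiding the origin. By (6), we can choose $D$ so that $\chi\psi(p^{(0)})$ and its first two derivatives have size at most $\theta$ on $\{N=1\}$.

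Let $F=\mathbb E\,T$. This is a finite sum, since only finitely many cliques occur. It is nonnegative, one-homogeneous and invariant under adding constants. On the ramp $x_r=p\cdot y_r$ with $p\neq0$ we have $\chi=1$ and $F=c_0|p|$. So the ramp cost is isotropic.

*3) Convexity.* Across a hyperplane $x_r=x_{r'}$, the derivative of $T$ jumps upwards, because $1-\chi\ge0$. By continuity and homogeneity, it remains to check the second derivative along $x+t\xi$ at $t=0$, for $x$ off these hyperplanes. We may assume that $N(x)=1$ and that $\xi$ is a unit vector orthogonal to $x$ and to the constants. Then $N^2=1+t^2$ along the line.

For one pair of nodes, write $\delta=x_r-x_{r'}$, $h=\sqrt{\delta^2+\epsilon^2N^2}$ and $f=h-|\delta|$. At $t=0$,

$$0\le f\le\epsilon,\qquad|f'|\le\frac{\epsilon^2|\delta'|}{h^2},\qquad f''\ge\frac{\epsilon^2\delta'^2}{h^3}.$$

Since $h\ge\epsilon$, we get $f'^2\le\epsilon f''$. Hence $2|\chi'f'|\le\chi f''+C\epsilon/\theta^2$, and so $(\chi f)''\ge-C\theta$. Also $Z''\ge(K-1)\theta$. A large $K$ therefore makes $T$ convex.

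*4) The estimate for one clique.* Choose two nodes of the window and fix all other labels. Give the first node the interval $I=[a,b]$ and the second the interval $J$, where $|J|\le L=|I|$ and $|I\cap J|\ge\omega|J|$. We must prove that $\mathbb E\,\Delta T\ge0$.

A clique that misses either node contributes zero. We therefore condition on $Q$ and on the two nodes occupying two given positions of the clique, which we name $0$ and $1$. The other points remain independent. We have

$$\Delta T=\int_JW(s)\,ds,\qquad W(s)=\partial_1T(a,s)-\partial_1T(b,s),$$

where $\partial_r=\partial/\partial x_r$ and the arguments are $(x_0,x_1)$. Fix $s\in J$ different from $a$, $b$ and all the fixed labels.

For $r\ne1$ put $\delta_r=x_1-x_r$ and $h_r=\sqrt{\delta_r^2+\epsilon^2N^2}$. Then $\partial_1T=\sum_{r\ne1}\sigma_r+e$, where

$$\sigma_r=(1-\chi)\operatorname{sgn}\delta_r+\chi\,\delta_r/h_r,$$

$$e=(H-\Pi)\partial_1\chi+\chi\sum_{r<r'}\frac{\epsilon^2N\,\partial_1N}{\sqrt{(x_r-x_{r'})^2+\epsilon^2N^2}}+\partial_1Z.$$

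Differentiating, and using $0\le H-\Pi\le C\epsilon N$, we obtain

$$|e|\le C\theta,\qquad|\partial_0e|\le\frac C{\theta N},\qquad|\partial_0\sigma_r|\le\frac C{\theta N}\quad(r\ge2).\tag{7}$$

As a function of $x_0$, the term $\sigma_0$ has a nonpositive jump at $s$ and derivative at most $C/(\theta N)$ elsewhere. Moreover, every $\sigma_r$ has the sign of $\delta_r$, and

$$1\ge|\sigma_r|\ge|\delta_r|/h_r\ge1-\epsilon^2N^2/\delta_r^2.\tag{8}$$

Let $N_0$ be the maximum of $N$ on $I\times J$. Set $\Gamma=1$ if $\chi$ vanishes on $I\times J$, and $\Gamma=\min(1,L/(\theta^2N_0))$ otherwise. For $r\ge2$ and $t\in\{a,b\}$, let $B_{r,t}$ be the event that $L\ge\theta^2N_0$ and that, at $(t,s)$, both $\chi>0$ and $|\delta_r|<\theta N$. We claim that

$$W(s)\ge\big(c\,1_I(s)-C\theta\big)\Gamma-\sum_{r,t}1_{B_{r,t}}.\tag{9}$$

If $\chi$ vanishes on the rectangle, then $W(s)\ge2\cdot1_I(s)-C\theta$, which gives (9). Otherwise there are two cases.

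Suppose $L<\theta^2N_0$. Then $N\ge N_0/2$ on the rectangle. By (7), the terms other than $\sigma_0$ contribute at least $-CL/(\theta N_0)=-C\theta\Gamma$. The same bound holds for $\sigma_0$. If $s\in I$, then $\sigma_0(a,s)\ge0\ge\sigma_0(b,s)$, and $|\delta_0|\ge L/2$ at one endpoint. By (8), $\sigma_0$ then contributes at least $c\min(1,L/(\epsilon N_0))\ge c\Gamma$.

Suppose $L\ge\theta^2N_0$, so that $\Gamma=1$. At the endpoint of $I$ farther from $s$, (8) gives $|\sigma_0|\ge1-4\theta^2$. Thus $\sigma_0$ contributes at least $1_I(s)-4\theta^2$. For $r\ge2$, the sign of $\delta_r$ does not depend on $x_0$. The value $\sigma_r(t,s)$ differs from this sign by at most $1$ on $B_{r,t}$, and by at most $\theta^4$ otherwise. Together with $|e|\le C\theta$, this proves (9).

*5) Averaging.* We show that $\Pr(B_{r,t})\le C\theta\,\mathbb E\Gamma$. Condition on all points except $Y_r$. This fixes $p=p^{(r)}(t,s)$. We may suppose that $B_{r,t}$ holds for some value of $Y_r$. Then $0<|p|\le CL/\theta^2$.

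It follows that $\Gamma\ge c$ for *every* value of $Y_r$. Indeed, either $\chi$ vanishes on the rectangle and $\Gamma=1$, or $\chi>0$ at some point of it. At such a point, (6) gives $N\le C(|p|+L)$. Hence $N_0\le CL/\theta^2$, as required.

On the other hand, (6) shows that $B_{r,t}$ implies $|p\cdot(y_r-y_1)|\le C\theta|p|$. This confines $Y_r$ to a slab of width $C\theta$, which has probability at most $C\theta$. The bound on $\Pr(B_{r,t})$ follows.

Taking expectations in (9) and integrating over $J$ gives

$$\mathbb E\,\Delta T\ge\big(c|I\cap J|-C\theta|J|\big)\,\mathbb E\Gamma.$$

This is nonnegative when $\theta$ is a sufficiently small multiple of $\omega$. ■

### C. Alpha-Expansion without Convexity

Giving up convexity, homogeneity or real labels does not rescue alpha-expansion.

**Theorem 2.** *Let $F:\mathbb Z^S\to[0,\infty)$ vanish at zero and be invariant under adding integer constants. Suppose that all alpha-expansions, $\alpha\in\mathbb Z$, are submodular on all large periodic grids. Then there is no $c>0$ such that $\varphi(p)=(c+o(1))|p|$ as $|p|\to\infty$ in $\mathbb Z^d$.*

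*Proof:* Submodularity, applied to the sets $\{x>\alpha\}$ and $\{x<\alpha\}$, gives

$$R(x)\le R(\min(x,\alpha))+R(\max(x,\alpha)).$$

Hence $R\le\hat R$ by induction on the range of $x$, and $t\mapsto R(t1_A)$ is subadditive. In particular, $F(tx)/t$ is bounded for each $x$. Along a subsequence of integers $t\to\infty$, it converges for every $x$ to some $F_\infty(x)$.

The associated regularizer $R_\infty$ has submodular expansions, so $G=\hat R_\infty-R_\infty\ge0$. Subadditivity implies that $R(t1_A)/t$ converges, so $G$ vanishes on labelings with two values. For a labeling with values $v_1<v_2<v_3<\cdots$, apply Case 1 of Proposition 1 to the arrows from $v_1$ and $v_3$ to $\alpha=v_2$. Inequality (5) and induction show that $G$ vanishes at this very labeling, with no appeal to concavity. Thus $R_\infty=\hat R_\infty$.

Evaluate this identity at $x_i=\operatorname{dist}(p\cdot i,n\mathbb Z)$ for a fixed nonzero $p\in\mathbb Z^d$. All but $O(n^{d-1})$ windows see a ramp of slope $\pm p$, and the others have bounded cost. If $c$ existed, letting $n\to\infty$ would give

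$$2c|p|=\hat F_\infty((p\cdot s)_s)+\hat F_\infty((-p\cdot s)_s).$$

The right side is linear on a two-dimensional sector, which is a contradiction. ■

## V. SUBMODULARITY ON 3-CLIQUES

The moves in Proposition 2 can be solved by general submodular minimization. In the plane, graph cuts suffice for all the examples of positive overlap in Section III.

For a clique of (1), put $g_1=x_j-x_i$, $g_2=x_k-x_i$ and $\rho=\sqrt{g_1^2+g_2^2}$. Let $g_+$ and $g_-$ be the larger and the smaller of $|g_1|,|g_2|$. With $\kappa=(\sqrt2-1)/2$ and $\beta=2\arctan\kappa$, define

$$T^*=\rho-\operatorname{sgn}(g_1g_2)\,q,\qquad q=\begin{cases}\kappa^2(\rho-g_+)+\frac12g_-&\text{if }g_-\le g_+\tan\beta,\\[2pt](\sqrt2-\frac12)(g_++g_-)-\rho&\text{otherwise.}\end{cases}\tag{10}$$

**Theorem 3.** *Let $d=2$.*

- (i) *The sum of $T^*$ over the four 3-cliques of a cell is an isotropic model for which every $\frac27$-nested policy is submodular.*
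- (ii) *For every $\eta\in(0,1]$ there is an isotropic model, a finite sum of 3-clique potentials, for which every $\eta$-nested policy is submodular.*

*In both cases submodularity holds on each clique, so an optimal move is found by one graph cut.*

### A. A Single 3-Clique

A *median potential* is a function

$$T(x_1,x_2,x_3)=\frac12\sum_{r=1}^3\int_0^1|x_r-(1-t)x_{r+1}-tx_{r+2}|\,d\nu_r(t),$$

where indices are cyclic and each $\nu_r$ is a probability measure with mean $\frac12$. Write $\operatorname{osc}=\max_rx_r-\min_rx_r$.

**Lemma 1.** *If a median potential satisfies $T\ge(1-\eta/2)\operatorname{osc}$, then every $\eta$-nested policy is submodular on it.*

*Proof:* The terms of the largest and the smallest label sum to $\frac34\operatorname{osc}$. The remaining term is convex in the middle label and equals $\frac14\operatorname{osc}$ at both ends of its range. So $T\le\operatorname{osc}$, with equality if two labels agree.

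The same decomposition shows that a partial derivative of $T$ lies in

$$[-1,-\tfrac12],\qquad[-\tfrac12,\tfrac12]\qquad\text{or}\qquad[\tfrac12,1],$$

according as its variable is the smallest, the middle or the largest label. If $J\subset I=[a,b]$ and the third label is $z$, then

$$\Delta T=\int_J\big(\partial_2T(a,s,z)-\partial_2T(b,s,z)\big)\,ds\ge0,$$

because $s$ has a higher rank in the first triple than in the second.

Now let $|I\cap J|\ge\eta|I\cup J|$. If $z\notin I\cup J$, the term of the third node is linear on $I\times J$, and the sign rule applies to the other two. Suppose that $z\in I\cup J$. Since $\operatorname{osc}=\frac12\sum_{r<r'}|x_r-x_{r'}|$, we have $\Delta\operatorname{osc}=|I\cap J|$. Also $\operatorname{osc}\le|I\cup J|$ on the rectangle. Hence $\Delta T\ge|I\cap J|-\eta|I\cup J|\ge0$. ■

For a triangle $P_1P_2P_3$, let $C_r$ be the arc of unit vectors $v=(\cos\phi,\sin\phi)$ that point from $P_r$ to the opposite side. Let $m_r=\frac12(P_{r+1}+P_{r+2})-P_r$, and let $\nabla x$ be the gradient of the affine interpolant of the labels.

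**Lemma 2.** *Let $w\ge0$ be bounded and $\pi$-periodic, and suppose that for some $\gamma>0$*

$$\int_{C_r}v\,w\,d\phi=\tfrac\gamma2m_r\qquad(r=1,2,3).\tag{11}$$

*Then $\gamma^{-1}\int_0^\pi|\nabla x\cdot v|\,w\,d\phi$ is a median potential.*

*Proof:* The six arcs $\pm C_r$ tile the circle. On $C_r$ write $v=e(t)/|e(t)|$, where $e(t)=(1-t)P_{r+1}+tP_{r+2}-P_r$. Let $\nu_r$ be the image of the measure $2w\,d\phi/(\gamma|e(t)|)$. This puts the integral in the required form. Condition (11) says that $\int e(t)\,d\nu_r=m_r$. As the two sides at $P_r$ are linearly independent, $\int t\,d\nu_r=\int(1-t)\,d\nu_r=\frac12$. ■

### B. The 8-Connected Lattice

*Proof of Theorem 3(i):* Let $w=(1+\kappa^2)/2$ on $[0,\beta]\cup[\frac\pi2-\beta,\frac\pi2]$, and let $w=0$ between these intervals. On $(\frac\pi2,\pi)$ set $w(\phi)=1-w(\pi-\phi)$.

We have $\int_0^\beta vw\,d\phi=(\kappa,\kappa^2)$ and $\kappa+\kappa^2=\frac14$. The integrals of $vw$ over $[0,\frac\pi2]$, $[\frac\pi2,\frac{3\pi}4]$ and $[\frac{3\pi}4,\pi]$ are therefore

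$$(\tfrac14,\tfrac14),\qquad(-\tfrac14,\tfrac12),\qquad(-\tfrac12,\tfrac14).$$

This is (11) with $\gamma=1$ for the triangle $(0,0),(1,0),(0,1)$, where the second arc is the negative of the arc at $(0,1)$. So $T(g)=\int_0^\pi|g\cdot v|w\,d\phi$ is a median potential.

For $g=(-g_-,g_+)$ and $\tan\phi_0=g_-/g_+$, we get

$$T(g)=g\cdot(-\tfrac12,1)-2g\cdot\int_0^{\phi_0}vw\,d\phi=\rho+q.$$

The function $T$ is even and symmetric in $g_1,g_2$, and $T(g_1,g_2)+T(-g_1,g_2)=2\rho$. Hence $T=T^*$. The last identity also shows that the four cliques of a cell have ramp cost $4|p|$.

By Lemma 1, it remains to show that $T^*\ge\frac67\operatorname{osc}$. If $g_1g_2\le0$, convexity and symmetry give

$$T^*\ge\tfrac12(g_++g_-)\,T^*(-1,1)=(\sqrt2-\tfrac12)\operatorname{osc}.$$

If $g_1g_2>0$, scale so that $\operatorname{osc}=g_+=1$, and put $t=g_-$. The two branches of (10) become

$$(1-\kappa^2)\sqrt{1+t^2}-\tfrac t2+\kappa^2,\qquad2\sqrt{1+t^2}-(\sqrt2-\tfrac12)(1+t).$$

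For $A\ge B\ge0$ we have $A\sqrt{1+t^2}-Bt\ge\sqrt{A^2-B^2}$. The branches are thus at least $0.859$ and $0.864$, and both numbers exceed $\frac67$. ■

The model (10) admits all mirrored policies, both one-sided expansions, and (2) for $\lambda\ge\frac27$. It also treats sharp edges more evenly than (1). Every nonconstant binary clique costs $1$, so the staircase count of [1, Sec. II-B] gives an edge at angle $\phi\in[0,\frac\pi4]$ the normalized cost $\cos\phi+\frac12\sin\phi$. Its maximum is $\sqrt5/2\approx1.12$, compared with $\sqrt6/2\approx1.22$ for (1).

### C. Larger Triangles

*Proof of Theorem 3(ii):* Take $n\ge2$ equilateral triangles $\Theta_0,\dots,\Theta_{n-1}$, obtained from one by successive rotations through $\pi/(3n)$. Their $6n$ edge directions are equally spaced. Let $w_h(v)=1+n^{-2}$ if the edge direction nearest to $v$ belongs to $\Theta_h$, and let $w_h(v)=n^{-2}$ otherwise.

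The sum $\sum_hw_h$ is constant. By symmetry, each pair $(\Theta_h,w_h)$ satisfies (11) with the same $\gamma$. As $n\to\infty$, the measures $\nu_r$ tend to equal masses at $0$ and $1$. The median potentials then tend to $\operatorname{osc}$, uniformly on $\{\operatorname{osc}=1\}$. Fix $n$ so that they are at least $(1-\eta/4)\operatorname{osc}$.

We now move the triangles to the lattice. Let $X$ be the space of tuples $(f_h)$ of bounded measurable $\pi$-periodic functions with $\sum_hf_h=0$. We claim that the map

$$\Lambda:X\to\mathbb R^{6n},\qquad(f_h)\mapsto\Big(\int_{C_r(\Theta_h)}v\,f_h\,d\phi\Big)_{h,r}$$

is onto. Suppose that vectors $\xi_{h,r}$ annihilate its range. Let $\Psi_h$ be the $\pi$-periodic function equal to $\xi_{h,r}\cdot v$ on $C_r(\Theta_h)$. Testing against $X$ shows that all $\Psi_h$ agree almost everywhere. The triangles $\Theta_0$ and $\Theta_1$ have no common edge direction. So the common function is locally, and hence globally, linear in $v$. Being $\pi$-periodic, it is zero, which proves the claim.

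Choose a $6n$-dimensional subspace of $X$ on which $\Lambda$ is bijective. Move the vertices of the triangles to nearby rational points. The corresponding map is still bijective on this subspace, and the errors in (11) are small. We can therefore restore (11) exactly by adding uniformly small functions $f_h$ with zero sum.

For a small enough perturbation, the weights $w_h+f_h$ are positive and the new median potentials are at least $(1-\eta/2)\operatorname{osc}$. Scale all triangles by a common denominator of their coordinates. Since the weights still have a constant sum, the sum of the potentials has ramp cost proportional to $\int_0^\pi|p\cdot v|\,d\phi=2|p|$. Lemma 1 completes the proof. ■

## VI. CONCLUSION

We have separated the restrictions that isotropy places on move algorithms from those of one particular discretization. For convex, one-homogeneous models on a finite window with real labels, we found the following.

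- A policy is compatible with isotropy on ramps exactly when its overlap is positive.
- Every other policy forces the coarea formula and the anisotropy (3).
- Alpha-expansion is incompatible, but any fixed overshoot makes it compatible, with a model that depends on the overshoot.

In the plane we can say more.

- Every compatible policy with finitely many active labels can be solved by graph cuts in some isotropic 3-clique model.
- The potential (10) has the same cliques and the same ramp cost as (1). It admits strictly more policies and has less directional bias on sharp edges.

We have not determined the smallest window needed for a given overlap, and we have not tested the new moves experimentally.
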